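# The Exact Step Size Range of Anchored Steepest Descent for Split Fixed Point Problems from a Banach Space to a Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the hybrid steepest descent method of Abkar and Shahrosvand (2021) in its basic anchored form. Here the only constraint is $Ax\in Fix(S)$, where $\|A\|\le1$ and $S$ is a $\lambda$-strictly pseudo-contractive mapping of a Hilbert space. Let the domain $E$ be smooth, uniformly convex and of dimension at least three, and let the weights satisfy $\beta_n\to0$ and $\lim(1/\beta_{n+1}-1/\beta_n)<1$. We prove that the method with step size $\gamma$ converges for all such consistent problems if and only if $\gamma K(E)\le2\lambda$, where $K(E)\in[1,\infty]$ is the squared 2-uniform convexity constant of $E$. In $L_p$ the range is $0<\gamma\le2\lambda(p-1)$ for $1<p\le2$, and it is empty for $p>2$. This disproves the convergence theorem stated by Abkar and Shahrosvand for their explicit method. Suitably vanishing step sizes restore convergence.

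**MSC:** 47H09; 47J25; 46B20
**Keywords:** split fixed point problem; hybrid steepest descent method; step size; 2-uniform convexity; duality mapping

## 1. Introduction

Let $E$ be a real Banach space, $H$ a real Hilbert space and $A:E\to H$ a bounded linear operator. Given $T:E\to E$ and $S:H\to H$, the split fixed point problem asks for a point

$$x\in Fix(T)\quad\text{with}\quad Ax\in Fix(S).\tag{1.1}$$

It was formulated by Censor and Segal [1] and contains the split feasibility problem of Censor and Elfving [2].

When $E$ is a Hilbert space, the standard methods descend from Byrne's CQ algorithm [3] and use the operator $I-\gamma A^*(I-S)A$. For a $\lambda$-strictly pseudo-contractive $S$, this operator is averaged if $0<\gamma<2\lambda/\|A\|^2$. Combining it with Halpern's iteration [4], or with Yamada's hybrid steepest descent method [5], gives strong convergence; see [6, 7].

In Banach spaces the duality mapping $J$ has to be inserted. Schöpfer, Schuster and Louis [8] take the step in the dual space. For steps of that kind, 2-uniform convexity is a familiar sufficient hypothesis [9]. Takahashi [10] applies $J^{-1}$ to the correction and takes the step in $E$, but adds projections onto auxiliary convex sets.

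Abkar and Shahrosvand [11] proposed a hybrid steepest descent method that takes the step in $E$ and uses no projections. In their notation, take $T=F=I$, $\mu=\sigma=1$ and $V\equiv u$. The method becomes

$$x_{n+1}=\big(I-\gamma_nJ^{-1}A^*(I-S)A\big)\big(\beta_nu+(1-\beta_n)x_n\big),\qquad n\ge1,\tag{1.2}$$

with $\gamma_n\equiv\gamma$. Their Theorem 3.5 asserts strong convergence in every uniformly convex and 2-uniformly smooth space whenever $\gamma<2\lambda/\|A\|^4$, $\beta_n\to0$ and $\sum\beta_n=\infty$. This range does not depend on the geometry of $E$, which suggests the following question.

**Question:** For a given space $E$, which constant step sizes make (1.2) converge for all consistent problems?

We answer it for every smooth, uniformly convex space of dimension at least three and for weights with $\beta_n\to0$ and $\lim(1/\beta_{n+1}-1/\beta_n)<1$. With the normalization $\|A\|\le1$, the answer is

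$$\gamma K(E)\le2\lambda,$$

where $K(E)$ is defined in (2.2). In particular, no constant step size works in $L_p$ for $p>2$, although these are the standard non-Hilbert examples in the class of [11].

The main contribution is the counterexample above the threshold. It exists in each such space, and $A$ has rank at most two. The iterates zigzag between two faces of a wedge, and the zigzag displaces them along $\ker A$. By changing the wedge slowly from scale to scale, we prevent convergence. That a suitable wedge always exists follows from a local form of the fundamental theorem of projective geometry, due to Shiffman [12]. The matching convergence proof adapts the Hilbert space potential function for Halpern's iteration found in Diakonikolas [13] and Lieder [14].

Gradient flows in non-Euclidean norms are known not to be contractive in general [15], and stability thresholds for unanchored non-Euclidean gradient descent were studied in [16, 17]. The obstruction here is of a different kind. For $2\lambda/K(E)<\gamma\le2\lambda$, our sequences are bounded and $Ax_n$ converges to the fixed point of $S$, yet $x_n$ has no limit. We do not know of an earlier result showing that 2-uniform convexity is necessary for (1.2), or that its best constant determines the step size range.

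## 2. Preliminaries

Throughout, $E$ is a real, smooth and uniformly convex Banach space. The duality mapping $J:E\to E^*$ is then a bijection. Its inverse is norm-continuous, satisfies $J^{-1}(tW)=tJ^{-1}W$ for real $t$, and is the derivative of the strictly convex function $\frac12\|\cdot\|^2$ on $E^*$. We write $\langle x,W\rangle$ for the duality pairing, and $y\cdot y'$ and $|y|$ for the inner product and norm of a Hilbert space. The metric projection onto a closed convex set $C$ is $P_C$. In (1.2) we always assume $\beta_n\in(0,1)$ and $\gamma_n>0$.

**Definition 2.1.** Let $\lambda>0$. A mapping $S:H\to H$ is *$\lambda$-strictly pseudo-contractive* if

$$\big((I-S)y-(I-S)y'\big)\cdot(y-y')\ge\lambda|(I-S)y-(I-S)y'|^2\qquad\forall y,y'\in H.\tag{2.1}$$

The pair $(A,S)$ is *admissible* if (2.1) holds, $\|A\|\le1$ and $\Omega=\{x\in E:Ax\in Fix(S)\}\ne\emptyset$.

Condition (2.1) says that $I-2\lambda(I-S)$ is nonexpansive. Thus $\lambda=\frac12$ gives the nonexpansive mappings, and metric projections satisfy (2.1) with $\lambda=1$. A general nonzero $A$ is reduced to $\|A\|=1$ by rescaling the norm of $H$, which replaces $\gamma_n$ by $\gamma_n\|A\|^2$.

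Put

$$K(E)=\sup_{W\ne W'}\frac{\langle J^{-1}W-J^{-1}W',W-W'\rangle}{\|W-W'\|^2}\in[1,\infty]\tag{2.2}$$

and

$$D(W,V)=\tfrac12\|W+V\|^2-\tfrac12\|W\|^2-\langle J^{-1}W,V\rangle\qquad(W,V\in E^*).$$

Integration along segments shows that $K(E)$ is the least $K$ for which $D(W,V)\le\frac K2\|V\|^2$ always holds. By duality it is also the least $K$ for which

$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+\tfrac2K\|y\|^2\qquad\forall x,y\in E.$$

Hence $K(E)<\infty$ exactly when $E$ is 2-uniformly convex. In dimension at least two, $K(L_p)=1/(p-1)$ for $1<p\le2$ and $K(L_p)=\infty$ for $2<p<\infty$; see [18].

For variable step sizes we use the function

$$e(h)=\sup\{D(W,V)-\|V\|^2/h:\ \|W\|\le1,\ V\in E^*\},\qquad h>0.$$

It vanishes if $hK(E)\le2$. Whenever $e(h)$ is finite, homogeneity gives

$$D(W,V)\le\|V\|^2/h+e(h)\|W\|^2\qquad\forall W,V\in E^*.\tag{2.3}$$

**Lemma 2.2** ([19]). *Let $t_n\in[0,1]$ with $\sum t_n=\infty$. If real numbers $a_n$ satisfy $a_{n+1}\le(1-t_n)a_n+o(t_n)$, then $\limsup a_n\le0$.*

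This is the usual statement applied to the positive parts of the $a_n$.

**Lemma 2.3** (Shiffman [12]). *Let $U$ be a connected open subset of the real projective plane. Let $\mathcal L$ be an open set of projective lines that meet $U$ and whose union contains $U$. Suppose that $f:U\to\mathbb{RP}^2$ is continuous and injective, and that $f(\ell\cap U)$ lies in a line for every $\ell\in\mathcal L$. Then $f$ is the restriction of a projective linear transformation.*

The next lemma is the only place where the dimension of $E$ enters.

**Lemma 2.4.** *Let $\dim E\ge3$ and $1\le L<K(E)$. There are linearly independent $W_1,W_2\in E^*$ such that, with $w_i=J^{-1}W_i$:*

*(1) $\langle w_1-w_2,W_1-W_2\rangle>L\|W_1-W_2\|^2$;*

*(2) every neighbourhood of $W_1$ in $\operatorname{span}\{W_1,W_2\}$ contains a point $W_1'$ with $J^{-1}W_1'\notin\operatorname{span}\{w_1,w_2\}$.*

*Proof.* Call a pair *steep* if it satisfies (1). Steepness is an open and symmetric condition. A steep pair is linearly independent, because the quotient in (2.2) equals $1$ for dependent pairs.

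Choose a three-dimensional subspace $Y\subset E^*$ containing a steep pair, and identify it linearly with $\mathbb R^3$. Let $\varphi=\frac12\|\cdot\|^2$ on $Y$ and $g=\nabla\varphi$, so that $g(W)\cdot V=\langle J^{-1}W,V\rangle$ for $V,W\in Y$. The mapping $g$ is continuous, injective and homogeneous. It therefore induces a continuous injection of the projective plane.

Suppose that (2) fails for every steep pair. Then, for every steep pair $(W,W')$ in $Y$, the mapping $g$ sends a neighbourhood of $W$ in $\operatorname{span}\{W,W'\}$ into $\operatorname{span}\{g(W),g(W')\}$. We claim that $g$ agrees with a linear mapping near each member of a steep pair $(W_1,W_2)$ in $Y$. By symmetry it suffices to consider $W_1$.

Take open balls $O_i\subset Y$ about $W_i$ such that all pairs in $O_1\times O_2$ are steep. The planes through $0$ that meet both balls form an open family which covers $O_1$. Let $\Pi$ be such a plane and fix $W'\in\Pi\cap O_2$. The plane $\operatorname{span}\{g(W),g(W')\}$ is locally constant as a function of $W$ in the convex set $\Pi\cap O_1$, so it is constant. Lemma 2.3 now gives

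$$g(W)=c(W)\,GW\qquad(W\in O_1),$$

where $G$ is an invertible matrix and $c$ is a continuous function without zeros.

The form $\vartheta=GW\cdot dW$ vanishes on the level surfaces of $\varphi$ in $O_1$, which are of class $C^1$. By Stokes' theorem, $d\vartheta$ vanishes on their tangent planes $(GW)^\perp$. These planes form an open set and $d\vartheta$ has constant coefficients, so $d\vartheta=0$. Thus $G$ is symmetric.

Put $q(W)=\frac12GW\cdot W$. Euler's identity gives $\varphi=cq$, so $q\neq0$ on $O_1$ and $c$ is of class $C^1$. Comparing $\nabla\varphi=c\nabla q+q\nabla c$ with $\nabla\varphi=c\nabla q$ shows that $c$ is constant. This proves the claim.

Now fix a steep pair $(W,W+V)$ in $Y$ and put

$$\psi(t)=\big(g(W+(t+1)V)-g(W+tV)\big)\cdot V.$$

This function is continuous. By the claim it is locally affine on the open set $\{\psi>L\|V\|^2\}$, which contains $0$. Exchanging the members of the pair replaces $\psi(t)$ by $\psi(-t)$, so we may assume $\psi'(0)\ge0$. Then $\psi$ remains affine on $[0,\infty)$, with $\psi\ge\psi(0)>\|V\|^2$. For every positive integer $m$ we obtain

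$$m\psi(0)\le\big(g(W+mV)-g(W)\big)\cdot V\le m\|V\|^2+2\|W\|\|V\|.$$

This is impossible for large $m$. ∎

We shall use the following notation. A translation reduces (1.2) to the case $u=0$. In that case put

$$z_n=(1-\beta_n)x_n,\quad\alpha_n=\beta_{n+1},\quad b_n=\frac{\alpha_n}{1-\alpha_n},\quad h_n=\frac{\gamma_n}\lambda,\quad M=A^*(I-S)A.$$

Then

$$z_{n+1}=(1-\alpha_n)(z_n-\gamma_nJ^{-1}Mz_n).\tag{2.4}$$

If $\beta_n\to0$, then $\{x_n\}$ converges weakly or strongly exactly when $\{z_n\}$ does, with the same limit.

## 3. The Main Result

We first construct the counterexamples.

**Theorem 3.1.** *Let $E$ be smooth and uniformly convex with $\dim E\ge3$, and let $\lambda>0$. Suppose that*

$$\beta_n\to0,\qquad\sum\beta_n=\infty,\qquad\beta_{n+1}/\beta_n\to1,$$

*and that $\gamma_n\to\gamma\in(0,\infty)$ with $\gamma K(E)>2\lambda$. Then there are an admissible pair $(A,S)$, with $H=\mathbb R^2$ and $Fix(S)$ a single point, and a nonempty open set of starting points $x_1$ for which the sequence (1.2) with $u=0$ does not converge weakly.*

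*Proof.* Put $h=\gamma/\lambda$. Suppose first that $h>2$. Choose $t\in(2/h,1)$ with $th_n\ne1$ for all $n$, and a unit vector $W\in E^*$. Let $Ax=(\langle x,W\rangle,0)$ and $S=(1-t/\lambda)I$. Then

$$\langle x_{n+1},W\rangle=(1-th_n)(1-\beta_n)\langle x_n,W\rangle,$$

so $\{x_n\}$ is unbounded whenever $\langle x_1,W\rangle\ne0$.

From now on $h\le2$. The argument has five steps.

**Step 1. A wedge with a cycle of length two.** Take $W_i$ and $w_i$ from Lemma 2.4 with $L=2/h$, and put

$$a=\tfrac18\langle w_1-w_2,W_1-W_2\rangle,\qquad a'=\tfrac18\langle w_1-w_2,W_1+W_2\rangle,\qquad c=ha'.$$

After multiplying both $W_i$ by a suitable positive number, we have $\|W_1-W_2\|<2$ and $a>1/h$. For $\varepsilon>0$ define

$$Ax=\tfrac12\Big(\langle x,W_1-W_2\rangle,\ \varepsilon\langle x,(1-c)W_1+(1+c)W_2\rangle\Big).$$

This operator maps $E$ onto $\mathbb R^2$, and $\|A\|\le1$ for small $\varepsilon$. Let

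$$\nu_1=(\varepsilon(c+1),1),\quad\nu_2=(\varepsilon(c-1),1),\quad\tau_1=(-1,\varepsilon(c+1)),\quad\tau_2=(1,\varepsilon(1-c)).$$

Then $A^*\nu_i=\varepsilon W_i$, $\nu_i\cdot\tau_i=0$ and $\nu_1\cdot\tau_2=\nu_2\cdot\tau_1=2\varepsilon$. Hence the wedge

$$Q_0=\{y\in\mathbb R^2:\nu_1\cdot y\ge0,\ \nu_2\cdot y\ge0\}$$

has boundary rays spanned by $\tau_1$ and $\tau_2$. On the open set $C_i=\{y:\nu_i\cdot y<0<\tau_i\cdot y\}$ we have $y-P_{Q_0}y=|\nu_i|^{-2}(\nu_i\cdot y)\nu_i$.

Put $y^*=\frac12A(w_1+w_2)$ and define

$$\omega(\xi)=-hJ^{-1}A^*(\xi-P_{Q_0}\xi),\qquad\Phi(\xi)=\xi+A\omega(\xi)-y^*.$$

Then

$$\omega(\xi)=-\frac{h\varepsilon}{|\nu_i|^2}(\nu_i\cdot\xi)\,w_i\qquad(\xi\in C_i).\tag{3.1}$$

Consider the points $\zeta_1=m-v$ and $\zeta_2=m+v$, where

$$m=\Big(-a',\ \varepsilon\big(a-\tfrac1h\big)-\tfrac1{h\varepsilon}\Big),\qquad v=\tfrac14A(w_1-w_2)=\big(a,\ \varepsilon(a'-ca)\big).$$

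Substituting $a'=c/h$, we find for $i=1,2$ that

$$\nu_i\cdot\zeta_i=-\frac{|\nu_i|^2}{h\varepsilon},\qquad\tau_i\cdot\zeta_i=a-\frac1h+O(\varepsilon^2).$$

Since $a>1/h$, we have $\zeta_i\in C_i$ for small $\varepsilon$. By (3.1), $\omega(\zeta_i)=w_i$. Therefore $\Phi(\zeta_1)=\zeta_2$ and $\Phi(\zeta_2)=\zeta_1$.

**Step 2. The cycle is attracting.** Let $\Gamma$ be the matrix with entries $\Gamma_{ij}=\langle w_j,W_i\rangle$. Since $E$ is smooth and $W_1,W_2$ are independent, $|\Gamma_{ij}|<\|W_i\|\|W_j\|$ for $i\ne j$. Thus $\Gamma$ has positive trace and determinant, and its eigenvalues have positive real parts.

As $\nu_i\cdot Aw_j=\varepsilon\Gamma_{ij}$, the vectors $Aw_1,Aw_2$ form a basis of $\mathbb R^2$. By (3.1), $\Phi\circ\Phi$ is affine near $\zeta_1$, and its linear part in this basis is

$$I-h\varepsilon^2\Gamma+O(\varepsilon^4).$$

Fix $\varepsilon$ so small that Step 1 applies and this matrix has spectral radius less than one.

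Let $\mathcal D_1$ be a small closed ball about $\zeta_1$ for a norm in which the matrix is a contraction. Let $\mathcal D_2$ be a sufficiently small compact neighbourhood of $\Phi(\mathcal D_1)$. Then

$$\mathcal D_i\subset C_i,\qquad\Phi(\mathcal D_1)\subset\operatorname{int}\mathcal D_2,\qquad\Phi(\mathcal D_2)\subset\operatorname{int}\mathcal D_1.$$

The compact set $\mathcal D=\mathcal D_1\cup\mathcal D_2$ does not contain $0$, and there is $\delta>0$ such that

$$\xi\in\mathcal D,\quad|\xi'-\Phi(\xi)|\le\delta\quad\Longrightarrow\quad\xi'\in\mathcal D.\tag{3.2}$$

**Step 3. A second wedge and the mapping $S$.** By Lemma 2.4 (2), there are vectors $\nu_1'$ arbitrarily close to $\nu_1$ such that

$$w_1'=J^{-1}(\varepsilon^{-1}A^*\nu_1')\notin F_0:=\operatorname{span}\{w_1,w_2\}.$$

Let $Q_1$ be the wedge obtained by replacing $\nu_1$ with $\nu_1'$, and put $F_1=\operatorname{span}\{w_1',w_2\}$. Write $P_0=P_{Q_0}$, $P_1=P_{Q_1}$ and $P_2=I$.

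As $\nu_1'\to\nu_1$, we have $P_1\to P_0$ uniformly on $\mathcal D$. If $\nu_1'$ is close enough to $\nu_1$, then $A$ is injective on $F_1$, and each $\mathcal D_i$ lies in the analogue of $C_i$ for $Q_1$. Consequently

$$J^{-1}A^*(\xi-P_j\xi)\in F_j\qquad(\xi\in\mathcal D,\ j=0,1).\tag{3.3}$$

Let $\bar w_j$ be the unique point of $F_j$ with $A\bar w_j=y^*$. Since $F_0\cap F_1=\mathbb Rw_2$ and $\bar w_0=\frac12(w_1+w_2)$, we have

$$\bar w_0\ne\bar w_1.\tag{3.4}$$

Let $0<\eta<1$ with $\eta\sup_nh_n\le1$. Let $\chi_0,\chi_1,\chi_2$ be nonnegative locally Lipschitz functions on $(0,\infty)$ with sum one, such that

$$\sum_jr|\chi_j'(r)|\le\eta\ \text{ a.e.},\qquad\chi_2=0\text{ on }(0,1],\qquad\chi_2=1\text{ on }[e^{2/\eta},\infty).\tag{3.5}$$

They will be specified in Step 5. Define $N0=0$ and

$$Ny=(1-\eta)\sum_{j=0}^2\chi_j(|y|)(2P_jy-y)\qquad(y\neq0).$$

Each $2P_j-I$ is nonexpansive and fixes $0$. Hence $|Ny|\le(1-\eta)|y|$, and for $0<|y'|\le|y|$,

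$$|Ny-Ny'|\le(1-\eta)\Big(|y-y'|+\eta|y'|\log\frac{|y|}{|y'|}\Big)\le(1-\eta^2)|y-y'|.$$

Put

$$By=\tfrac12(y-Ny)=\tfrac\eta2y+(1-\eta)\sum_j\chi_j(|y|)(y-P_jy),\qquad Sy=y-\lambda^{-1}B(y-y^*).\tag{3.6}$$

Then $I-2\lambda(I-S)$ is the contraction $y\mapsto y^*+N(y-y^*)$. Thus $S$ satisfies (2.1), $Fix(S)=\{y^*\}$, and $(A,S)$ is admissible.

**Step 4. The rescaled iterates remain in $\mathcal D$.** Put

$$\xi_n=\frac{Az_n-y^*}{b_n},\qquad\omega_n=-h_nJ^{-1}A^*\big(b_n^{-1}B(b_n\xi_n)\big).$$

By (2.4),

$$z_{n+1}=(1-\alpha_n)z_n+\alpha_n\omega_n,\qquad\xi_{n+1}=\frac{\alpha_n}{b_{n+1}}(\xi_n+A\omega_n-y^*).\tag{3.7}$$

The mappings $P_j$ are positively homogeneous. So if $\xi\in\mathcal D$ and $b_n|\xi|\le1$, then

$$\big|b_n^{-1}B(b_n\xi)-(\xi-P_0\xi)\big|\le2\eta|\xi|+|P_1\xi-P_0\xi|.$$

Moreover, $h_n\to h$, $\alpha_n/b_{n+1}\to1$, and $J^{-1}A^*$ is uniformly continuous on bounded subsets of $\mathbb R^2$. We may therefore fix $\nu_1'$ and $n_0$ so that, for all sufficiently small $\eta$ and all $\chi_j$ satisfying (3.5),

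$$n\ge n_0,\quad\xi_n\in\mathcal D\quad\Longrightarrow\quad|\xi_{n+1}-\Phi(\xi_n)|\le\delta.$$

We also take $n_0$ so large that $b_n|\xi|\le1$ for $n\ge n_0$ and $\xi\in\mathcal D$. By (3.2), if $\xi_{n_0}\in\mathcal D$, then $\xi_n\in\mathcal D$ for all $n\ge n_0$. In that case $\{\omega_n\}$ and $\{z_n\}$ are bounded and $Az_n\to y^*$.

It remains to reach $\mathcal D$ from the index $1$. The points $y_n=Az_n-y^*$ satisfy

$$y_{n+1}=(1-\alpha_n)(y_n-h_nAJ^{-1}A^*By_n)-\alpha_ny^*.$$

For large $|y|$ we have $By=\eta y/2$, so $|h_nAJ^{-1}A^*By|\le\frac12|y|+C$ for some constant $C$ and all $y$. By Brouwer's theorem, each continuous mapping $y_n\mapsto y_{n+1}$ is onto $\mathbb R^2$. Since $A$ is also onto, the points $x_1$ with $\xi_{n_0}\in\operatorname{int}\mathcal D$ form a nonempty open set.

**Step 5. Switching between the wedges.** Let $0<m_1\le|\xi|\le m_2$ on $\mathcal D$. Choose successive finite intervals of integers $I_1,I_2,\dots$ beyond $n_0$ with $\sum_{n\in I_k}\alpha_n\ge k$, and put

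$$Z_k=\Big[m_1\min_{n\in I_k}b_n,\ m_2\max_{n\in I_k}b_n\Big]\subset(0,1].$$

Since $b_n\to0$, the intervals can be chosen so far apart that $\max Z_{k+1}\le e^{-2/\eta}\min Z_k$.

Let $\chi_0=1$ on $Z_k$ for even $k$. Let $\chi_1=1$ on $Z_k$ for odd $k$ and on $[\max Z_1,1]$. Let $\chi_2=1$ on $[e^{2/\eta},\infty)$. On the gaps, interpolate linearly in $\log r$. Then (3.5) holds.

Take $x_1$ in the open set of Step 4. If $n\in I_k$ and $j\in\{0,1\}$ has the parity of $k$, then $\chi_j(b_n|\xi_n|)=1$. By (3.3) and (3.6),

$$\operatorname{dist}(\omega_n,F_j)\le\rho(\eta),$$

where $\rho(\eta)\to0$ as $\eta\to0$, and $\rho$ does not depend on $n$, $x_1$ or the $\chi_j$. Hence (3.7) gives

$$\operatorname{dist}(z_{n+1},F_j)\le(1-\alpha_n)\operatorname{dist}(z_n,F_j)+\alpha_n\rho(\eta)\qquad(n\in I_k).$$

Since $\{z_n\}$ is bounded and $\sum_{n\in I_k}\alpha_n\to\infty$, it follows that $\liminf_n\operatorname{dist}(z_n,F_j)\le\rho(\eta)$ for $j=0,1$.

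Suppose that $z_n\rightharpoonup z$. Then $Az=y^*$, and weak lower semicontinuity gives $\operatorname{dist}(z,F_j)\le\rho(\eta)$ for both $j$. Therefore

$$\|z-\bar w_j\|\le\big(1+\|(A|_{F_j})^{-1}\|\big)\rho(\eta),\qquad j=0,1.$$

The planes $F_j$ and the points $\bar w_j$ were fixed before $\eta$. For small $\eta$, these inequalities contradict (3.4). ∎

The same construction shows that the method can select the wrong solution of a system of two linear inequalities.

**Theorem 3.2.** *Assume the hypotheses of Theorem 3.1 with $\lambda=1$ and $\gamma\le2$. There are an admissible pair $(A,P_Q)$, where $Q\subset\mathbb R^2$ is an intersection of two half-planes, and an index $n_0$ with the following property. For $u=0$ and all $x_{n_0}$ in a nonempty open set, the sequence (1.2) started at $n_0$ converges strongly to a point of $\Omega$ different from $P_\Omega0$. If all $\gamma_n<1$, one can take $n_0=1$.*

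*Proof.* In (3.6) take $\eta=0$ and $\chi_j\equiv1$, where $j=0$ or $j=1$. Then $S$ is the projection onto $y^*+Q_j$. The estimates of Step 4 still apply, so $\xi_{n_0}\in\mathcal D$ implies $\xi_n\in\mathcal D$ for all $n\ge n_0$.

By (3.3), $\omega_n\in F_j$. Thus $\operatorname{dist}(z_n,F_j)\to0$ and $Az_n\to y^*$, which gives $z_n\to\bar w_j$. The set $A^{-1}\{y^*\}$ is contained in $\Omega$ and has only one point of least norm. By (3.4), at least one choice of $j$ gives $\bar w_j\ne P_\Omega0$.

If all $\gamma_n<1$, the surjectivity argument of Step 4 applies, because $|By|\le|y|$. ∎

We turn to convergence. Variable step sizes are allowed, so that spaces with $K(E)=\infty$ are covered too.

**Theorem 3.3.** *Let $E$ be smooth and uniformly convex, and let $(A,S)$ be admissible. Put $\theta_n=b_n/\gamma_n$, and suppose that:*

*(1) $\beta_n\to0$ and $\sum\beta_n=\infty$;*

*(2) $\theta_n\to0$ and $\theta_{n-1}/\theta_n=1+\kappa\alpha_n+o(\alpha_n)$ for some $\kappa\in[0,1)$;*

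*(3) $e(\gamma_n/\lambda)=o(\alpha_n)$.*

*Then, for all $u,x_1\in E$, the sequence (1.2) converges strongly to $P_\Omega u$.*

*Proof.* We may assume $u=0$. By (2.1),

$$\langle x-x',Mx-Mx'\rangle\ge\lambda|(I-S)Ax-(I-S)Ax'|^2\ge\lambda\|Mx-Mx'\|^2.\tag{3.8}$$

Taking $x'\in\Omega$ shows that $\Omega=M^{-1}\{0\}$. This set is closed and convex, since $M$ is continuous and monotone. Put $x^*=P_\Omega0$, $d=\|x^*\|$ and $M_n=Mz_n$. All estimates below are for large $n$.

By (2.4), $z_{n+1}-z_n=-\gamma_nJ^{-1}M_n-b_nz_{n+1}$. With $V=M_{n+1}-M_n$, inequality (3.8) gives

$$\langle J^{-1}M_n,V\rangle+\|V\|^2/h_n\le-\theta_n\langle z_{n+1},V\rangle.$$

Equation (2.4) also gives

$$\theta_n\langle z_{n+1},M_n\rangle=(1-\alpha_n)\theta_n\langle z_n,M_n\rangle-\alpha_n\|M_n\|^2.$$

Combining these with (2.3), we obtain

$$\tfrac12\|M_{n+1}\|^2+\theta_n\langle z_{n+1},M_{n+1}\rangle\le\big(\tfrac12-\alpha_n+e(h_n)\big)\|M_n\|^2+(1-\alpha_n)\theta_n\langle z_n,M_n\rangle.\tag{3.9}$$

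Set

$$g_n=\frac{\|M_n\|}{\theta_{n-1}},\qquad p_n=-\frac{\langle z_n,M_n\rangle}{\theta_{n-1}},\qquad Y_n=\tfrac12g_n^2-p_n+\tfrac12d^2,\qquad c=1-\kappa.$$

Since $\langle z_n-x^*,M_n\rangle\ge0$, we have $p_n\le dg_n$. It follows that

$$Y_n\ge\tfrac12(g_n-d)^2,\qquad g_n^2+|p_n|\le C(1+Y_n)\tag{3.10}$$

for some constant $C$. Dividing (3.9) by $\theta_n^2$ and using (2) and (3), we get

$$Y_{n+1}\le Y_n-c\alpha_n(g_n^2-p_n)+o(\alpha_n)(1+Y_n).$$

Now $g_n^2-p_n=Y_n+\frac12(g_n^2-d^2)\ge Y_n+d(g_n-d)$. Hence

$$Y_{n+1}\le(1-c\alpha_n)Y_n-cd\,\alpha_n(g_n-d)+o(\alpha_n)(1+Y_n).\tag{3.11}$$

In particular $Y_{n+1}\le(1-c\alpha_n/2)Y_n+O(\alpha_n)$. Thus $\{Y_n\}$ and $\{g_n\}$ are bounded, and $M_n\to0$.

Put $s_n=\|z_n\|-d$. The triangle inequality in (2.4) yields

$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_n(g_n-d)+o(\alpha_n),\tag{3.12}$$

so $\{z_n\}$ is bounded. If $z$ is a weak cluster point, monotonicity gives $\langle x-z,Mx\rangle\ge0$ for all $x$. Taking $x=z+tv$ with $v\in E$ and letting $t\downarrow0$ shows that $Mz=0$. Hence all weak cluster points lie in $\Omega$, and $\liminf s_n\ge0$.

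Add $cd$ times (3.12) to (3.11). The terms containing $g_n-d$ cancel, and $\Psi_n=Y_n+cd\,s_n$ satisfies

$$\Psi_{n+1}\le(1-c\alpha_n)\Psi_n-c(1-c)d\,\alpha_ns_n+o(\alpha_n)\le(1-c\alpha_n)\Psi_n+o(\alpha_n).$$

By Lemma 2.2, $\limsup\Psi_n\le0$. Therefore $Y_n\to0$, and $g_n\to d$ by (3.10). Applying Lemma 2.2 to (3.12) gives $\|z_n\|\to d$. Every weak cluster point is thus equal to $x^*$, and uniform convexity implies $z_n\to x^*$. ∎

Theorems 3.1 and 3.3 together answer the question.

**Theorem 3.4.** *Let $E$ be smooth and uniformly convex with $\dim E\ge3$. Let $\lambda>0$ and $\gamma_n\equiv\gamma>0$, and suppose that*

$$\beta_n\to0,\qquad\frac1{\beta_{n+1}}-\frac1{\beta_n}\to\kappa\in[0,1).\tag{3.13}$$

*The following are equivalent:*

*(a) $\gamma K(E)\le2\lambda$.*

*(b) For every admissible pair and all $u,x_1\in E$, the sequence (1.2) converges strongly to $P_\Omega u$.*

*(c) For every admissible pair with $H=\mathbb R^2$ and every $x_1\in E$, the sequence (1.2) with $u=0$ converges weakly.*

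*Proof.* Condition (3.13) implies $\sum\beta_n=\infty$ and $\beta_{n+1}/\beta_n\to1$. Also $\theta_n\to0$ and

$$\frac{\theta_{n-1}}{\theta_n}-1=b_{n-1}\Big(\frac1{\beta_{n+1}}-\frac1{\beta_n}\Big)=\kappa\alpha_n+o(\alpha_n).$$

Under (a) we have $e(\gamma/\lambda)=0$, so Theorem 3.3 gives (b). Clearly (b) implies (c), and (c) implies (a) by Theorem 3.1. ∎

**Remark 3.5.** Condition (3.13) holds for $\beta_n=2/(n+2)$ and for $\beta_n=(n+1)^{-s}$ with $0<s<1$. In an $L_p$ space of dimension at least three, the exact range is $0<\gamma\le2\lambda(p-1)$ for $1<p\le2$, and it is empty for $2<p<\infty$. If $E$ is 2-uniformly smooth, as in [11], and the range is nonempty, then $E$ has both type 2 and cotype 2. By Kwapień's theorem [20], it is then isomorphic to a Hilbert space.

**Remark 3.6.** Take $E=\ell_4^3$, $\lambda=\frac12$, $0<\gamma<1$ and $\beta_n=(n+1)^{-1/2}$. The pair given by Theorem 3.1, together with $T=F=I$, $V=0$, $\mu=\sigma=1$ and $l=\frac12$, satisfies the hypotheses of [11, Theorem 3.5]. That theorem is therefore false as stated, and a smaller constant step size does not repair it. Its proof relies on the identity $A^*J_2A=\|A\|^2J_1$ from [11, Lemma 2.1], where $J_1,J_2$ are the two duality mappings. Pairing this identity with $x$ shows that it would force $\|Ax\|=\|A\|\|x\|$ for all $x$.

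Our counterexamples are instances of the general method of [11]. Our convergence statements concern only (1.2), and we make no convergence claim for general $T$, $F$ and $V$ or for a non-Hilbert range.

**Remark 3.7.** Let $E=L_p$ with $2<p<\infty$ and $\dim E\geq3$. For the weights of Theorem 3.1, no sequence of step sizes with a finite positive limit works for all admissible pairs. Suitable vanishing step sizes do work.

Let $q=p/(p-1)$. Since $J^{-1}$ is $(q-1)$-Hölder on bounded sets, $D(W,V)\le C(\|V\|^q+\|V\|^2)$ for $\|W\|\le1$. Hence $e(h)=O(h^{p/(p-2)})$ as $h\to0$, and Theorem 3.3 applies to

$$\beta_n=(n+1)^{-s},\qquad\gamma_n=(n+1)^{-t},\qquad0<s\le1,\quad s\big(1-\tfrac2p\big)<t<s.$$

Here $\kappa=0$ if $s<1$ and $\kappa=1-t$ if $s=1$. We do not claim that this range of $t$ is optimal.

In $\ell_p^3$ the construction is explicit and does not need Lemma 2.3.

**Example 3.8.** Let $E=\ell_p^3$ with $2<p<\infty$, and put $q=p/(p-1)$. For $t>0$ take

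$$w_1=(1,t,0),\qquad w_2=(1,0,t),\qquad r=(1+t^p)^{1/p}.$$

Then $W_1=r^{2-p}(1,t^{p-1},0)$ and $W_2=r^{2-p}(1,0,t^{p-1})$, so

$$\frac{\langle w_1-w_2,W_1-W_2\rangle}{\|W_1-W_2\|^2}=2^{1-2/q}\Big(\frac rt\Big)^{p-2}\longrightarrow\infty\qquad(t\to0).$$

For $s>0$, the vector $J^{-1}(W_1+sW_2)$ is a positive multiple of $((1+s)^{q-1},\,t,\,s^{q-1}t)$. It lies outside $\operatorname{span}\{w_1,w_2\}$, because $(1+s)^{q-1}<1+s^{q-1}$. Thus, for any given $L$, both conclusions of Lemma 2.4 hold when $t$ is small.

Now let $\lambda=1$, fix a constant step size $\gamma\in(0,1)$ and weights as in Theorem 3.1, and take $t$ small. For the wedge $y^*+Q_0$, the solution set is a positive multiple of

$$\Big\{(v_1,v_2,v_3):\ v_1+t^{p-1}v_2\ge1+\tfrac12t^p,\ \ v_1+t^{p-1}v_3\ge1+\tfrac12t^p\Big\}.$$

By symmetry, its point of least norm lies on the ray through $J^{-1}(W_1+W_2)$, which is the ray through $(1,\,2^{1-q}t,\,2^{1-q}t)$. From a nonempty open set of starting points, the iterates with $u=0$ converge instead to a point on the ray through $(1,\,t/2,\,t/2)$.
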